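# Graph Neural Networks: Optimal Polynomial-Time Rates and a Degree Threshold for Inference under Network Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately network heterogeneity can be estimated by a procedure that runs in polynomial time. Outcomes follow a message-passing model with $L\ge2$ layers of smoothness $\beta$ and $d$ covariates, on a random network with $n$ nodes and mean degree of order $c$. Without limits on computation, the minimax squared error is $n^{-2\beta/(2\beta+d)}+(nc^{d/2})^{-\beta/(\beta+d)}$ up to logarithms, when the latent dimensions are at most $d$. In polynomial time it is $n^{-2\beta/(2\beta+d)}+c^{-\beta}$ up to subpolynomial factors, whatever the depth and the latent dimensions. A new linear series estimator attains the second rate, and an algorithm that improved on it would break the learning with errors assumption. For $\beta>d/2$, polynomial-time root-$n$ inference on policy effects has a threshold at mean degree $n^{1/(2\beta)}$. It is possible above the threshold and impossible below it, even where exhaustive search succeeds.

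**Keywords:** Graph neural networks, network confounding, minimax rates, computational lower bounds.

**JEL Classification:** C13, C14, C45, C63

## 1 Introduction

What a household or a firm does depends on those around it, and the researcher seldom knows which summary of a neighborhood matters. Graph neural networks (GNNs) let the data choose that summary. They are therefore increasingly used as the first stage of doubly robust estimators under network confounding. The resulting inference usually rests on an assumed first-stage rate (Leung and Loupos, 2024; Fu, Wang and Zhang, 2026).

Wang, Gu and Otsu (2024), henceforth WGO, derive such a rate, building on Farrell, Liang and Misra (2021). They model network heterogeneity by $L$ rounds of neighborhood averaging, each followed by an unknown smooth map. Their bound supports root-$n$ inference when the maps are smooth and the degrees grow slowly. Chen, Donnat, Klopp and Schmidt-Hieber (2026) obtain rates for a linear graph filter followed by a smooth readout, and carry the optimization error as a separate term. Both sets of rates concern global minimizers of nonconvex criteria, and both worsen as neighborhoods grow. They leave open what accuracy is available from a procedure that can be run, and on which networks that accuracy suffices for inference.

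This paper answers both questions for the WGO model on random networks. The table gives the best exponent $a$ in an error of order $n^{-a+o(1)}$ when the mean degree is $c=n^\gamma$ with $\gamma>0$. It takes $L\ge2$, latent dimensions at most $d$, and $\beta>d$.

| | Unrestricted estimators | Polynomial-time estimators |
|---|---|---|
| Network heterogeneity, squared error | $\min\left\{\frac{\beta(1+\gamma d/2)}{\beta+d},\frac{2\beta}{2\beta+d}\right\}$ | $\min\left\{\beta\gamma,\frac{2\beta}{2\beta+d}\right\}$ |
| Policy effect, absolute error | $\frac12$ | $\min\left\{\beta\gamma,\frac12\right\}$ |

The lower bounds in the last column assume that learning with errors (LWE), the standard problem of lattice cryptography, is hard. Everything else is unconditional. The role of the degree is the reverse of that in the existing theory. A polynomial-time estimator can guarantee root-$n$ inference only if the degrees are *large* enough.

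The two halves of the main theorem meet at the scale $c^{-1/2}$ on which neighborhood averages fluctuate. Above that scale the model can be linearized. Message passing is known to converge to a deterministic limit as degrees grow (Keriven, Bietti and Vaiter, 2020; Maskey, Levie, Lee and Kutyniok, 2022). We expand around the limit to every order below $\beta$. A term of order $r$ loses $r$ derivatives and gains a factor $c^{-r/2}$. This balance lets a single sparse-grid space (Smolyak, 1963) approximate the whole nonlinear class. Below that scale, we show that the random composition of each neighborhood can encode an LWE sample, while the network keeps its Erdős–Rényi distribution.

The use of a cosine to tie regression to lattice problems is due to Song, Zadik and Bruna (2021), building on Bruna, Regev, Song and Tang (2021). Reductions by rejection sampling appear in Brennan, Bresler and Huleihel (2018). Kiani, Le, Lawrence, Jegelka and Weber (2024) prove correlational statistical query lower bounds for GNNs. These works study problems of growing input dimension and do not identify a nonparametric rate. Luo and Gao (2024) study a nonparametric gap in graphon estimation, for low-degree polynomial estimators. Here the covariate dimension may equal one, the lower bound covers all polynomial-time algorithms, and an estimator matches it. To our knowledge, neither the optimal polynomial-time rate for a GNN model nor the degree threshold was previously known.

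Section 2 describes the model and the estimator. Section 3 gives the rates, Section 4 treats inference, and Section 5 concludes. The appendix contains the proofs.

We write $[n]=\{1,\dots,n\}$, $\|\mathbf v\|_n^2=n^{-1}\sum_iv_i^2$, and $\odot$ for the entrywise product. The Hölder norm $\|f\|_\alpha$ on a cube is the sum of the sup norms of all derivatives of order $k<\alpha$ and the $(\alpha-k)$-Hölder constants of those of the highest such order. A function $\phi$ of the covariates also stands for the vector $(\phi(\mathbf x_i))_{i\in[n]}$, but $\|\phi\|_\infty$ is always its supremum over the cube. The constant $C$ may change between appearances and depends only on the fixed constants in the assumptions. All statements are for sufficiently large $n$.

## 2 Graph neural networks

### 2.1 Network heterogeneity

Node $i$ has covariates $\mathbf x_i\in[-1,1]^d$ and outcome $y_i$. Let $d_{ij}\in\{0,1\}$ indicate a link, and let $N_i=\sum_jd_{ij}$. The averaging matrix $\mathbf A$ has entries $d_{ij}/N_i$, with a zero row when $N_i=0$. The covariates and the links together form the *design*.

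Following WGO, set $\mathbf h_i^{(0)}=\mathbf x_i$ and
$$
\mathbf h_i^{(l)}=\mathbf f^{(l)}\Big(\mathbf h_i^{(l-1)},\ \sum_jA_{ij}\mathbf h_j^{(l-1)}\Big),\qquad l\in[L].
$$
Here $\mathbf f^{(l)}:[-1,1]^{2d_{l-1}}\to[-1,1]^{d_l}$, $d_0=d$ and $d_L=1$. The network heterogeneity of node $i$ is $z_i(\mathbf f)=h_i^{(L)}$. A smooth link, such as the logistic function, is absorbed into the last layer.

### 2.2 Tree series estimator

Let $\mathcal S_j$ be the piecewise polynomials of degree less than $\beta$ on the partition of $[-1,1]^d$ into $2^{jd}$ equal cubes. Put
$$
j_n=\Big\lfloor\frac{\log_2n}{2\beta+d}\Big\rfloor,\qquad\tau=2^{-j_n}.
$$
Let $\boldsymbol\Pi\mathbf v$ be the fitted values from regressing $\mathbf v$ on $\mathcal S_{j_n}$ with weights $N_i$. Every regression uses the minimum-norm solution when it is singular. Define
$$
\hat\Delta\phi=(\mathbf I-\boldsymbol\Pi)\mathbf A\phi .
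$$
This is the part of the neighborhood average of $\phi$ that a node's own covariates do not predict.

**Definition** [Trees]. Trees are the expressions generated by three rules.

1. $\hat\Delta\phi$ is a tree of order one. We call $\phi$ a leaf.
2. If $U$ is a tree, then $\mathbf AU$ and $\phi\odot U$ are trees of the same order.
3. If $U$ and $U'$ are trees, then $U\odot U'$ is a tree whose order is the sum of theirs.

Each occurrence of a function is a separate argument, so a tree is a multilinear map $(\phi_1,\dots,\phi_k)\mapsto U(\phi_1,\dots,\phi_k)\in\mathbb R^n$. Its size is the number of rule applications.

Let $\mathcal V\subset\mathbb R^n$ be the span of $\mathcal S_{j_n}$ and of all vectors
$$
U(\phi_1,\dots,\phi_k),\qquad\operatorname{size}(U)\le(3\beta)^L,\quad\phi_a\in\mathcal S_{j_a},\quad j_1+\dots+j_k\le j_n .
$$
The *tree series estimator* $\hat{\mathbf z}$ is the least squares projection of $\mathbf y$ on $\mathcal V$, clipped to $[-1,1]$.

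By multilinearity, $\mathcal V$ has an explicit spanning set of at most $\tau^{-d}(\log n)^C$ vectors. The estimator therefore takes $O(n^3)$ arithmetic operations. It uses $\beta$ and $L$, but not the latent dimensions, the mean degree, or the law of the design.

## 3 Theoretical property

### 3.1 Assumption I

Fix $\beta\ge1$, $\eta\ge2$, and positive integers $d$, $\bar d$ and $L$.

1. Each component of each $\mathbf f^{(l)}$ has $\|\cdot\|_\beta\le\eta$, and $d_l\le\bar d$ for $0<l<L$.
2. The $\mathbf x_i$ are i.i.d. Their law $P_x$ has a density between $1/\eta$ and $\eta$ relative to the uniform law on $[-1,1]^d$.
3. The nodes are divided into villages of size $m=m_n$, with no links across villages. Given the covariates, distinct nodes of a village are linked independently with probability $(c/m)\,w(\mathbf x_i,\mathbf x_j)$, where
$$
w\ge1/\eta,\qquad\sup_{\mathbf x'}\|w(\cdot,\mathbf x')\|_\beta\le\eta,\qquad(\log n)^2\le c=c_n\le m/\eta .
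$$
The network may be directed, or undirected with $w$ symmetric.
4. Given the design, the $y_i\in[-1,1]$ are independent with means $z_i(\mathbf f)$.

Condition 1 is the smoothness condition of WGO, with noninteger $\beta$ allowed. Condition 3 permits homophily in the covariates. It covers many small villages as well as a single network ($m=n$) in which all $L$-hop neighborhoods overlap. Condition 4 is stronger than the dependence condition of WGO, which matters only for our upper bounds.

All lower bounds are proved in the *basic design*, where $w\equiv1$ and the covariates are uniform. For given sequences $m$ and $c$, let
$$
R(\tilde{\mathbf z})=\sup\mathbb E\|\tilde{\mathbf z}-\mathbf z(\mathbf f)\|_n^2,
$$
with the supremum over the distributions satisfying Assumption I.

### 3.2 Assumption II

For an integer $M\ge2$, let $q$ be the smallest prime above $M^3$. Let $\lambda_1,\dots,\lambda_M,e_1,e_2,\dots$ be independent $N(0,M^2)$ variables rounded to the nearest integer. Let $\mathbf a_1,\mathbf a_2,\dots$ be independent and uniform on $\mathbb Z_q^M$. The LWE problem is to decide from the pairs $(\mathbf a_i,b_i)$ between
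$$
H_1:\ b_i=\mathbf a_i\cdot\boldsymbol\lambda+e_i\pmod q,\qquad H_0:\ \text{the }b_i\text{ are independent and uniform on }\mathbb Z_q .
$$
The advantage of a test is the difference between its probabilities of reporting $H_1$ under the two hypotheses.

1. For each fixed $k$ and all large $M$, no randomized circuit of size $M^k$ has advantage $1/2$.
2. (Stronger version.) For some $\nu\in(0,1)$, the same holds for circuits of size $\exp(M^\nu)$.

Regev (2009) showed that an efficient test with a uniform secret would give efficient quantum algorithms for approximating worst-case lattice problems within polynomial factors. Applebaum, Cash, Peikert and Sahai (2009) showed that drawing the secret from the error law is no easier. Both versions of the assumption are standard.

A *polynomial-time estimator* is a sequence of randomized circuits of size $n^{O(1)}$ that read the links and the leading $n^{O(1)}$ binary digits of each real input. This includes any GNN of polynomial size trained for polynomially many steps, with any optimizer and any tuning rule.

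### 3.3 Rate of convergence

Define
$$
r_{\rm stat}=n^{-\frac{2\beta}{2\beta+d}}+\big(nc^{d/2}\big)^{-\frac{\beta}{\beta+d}},\qquad r_{\rm poly}=n^{-\frac{2\beta}{2\beta+d}}+c^{-\beta}.
$$
The first theorem is the benchmark without computational limits. It is proved in Appendix B.

**Theorem 1.** *Under Assumption I, every estimator has $R\ge r_{\rm stat}/C$. If $\bar d\le d$, some estimator has $R\le r_{\rm stat}(\log n)^C$.*

The main result is proved in Appendices C and D.

**Theorem 2.** *Let Assumption I hold.*

*(a) The tree series estimator runs in polynomial time and has $R\le r_{\rm poly}(\log n)^C$.*

*(b) Let $L\ge2$ and $c=n^{\gamma+o(1)}$ with $0<\gamma\le1$. Under Assumption II 1, every polynomial-time estimator has $R\ge r_{\rm poly}\,n^{-\alpha}$ for each fixed $\alpha>0$.*

*(c) Let $L\ge2$. Under Assumption II 2 there is a $C$ such that, if $c\ge(\log n)^C$, every polynomial-time estimator has $R\ge r_{\rm poly}(\log n)^{-C}$.*

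The two rates differ by a power of $n$ exactly when $\gamma<2/(2\beta+d)$. The gap is largest in sparse networks. When $c$ is a large power of $\log n$, Theorem 1 gives a polynomial rate, while the best polynomial-time rate is a power of $1/\log n$.

The gap opens at the second layer. For $L=1$, piecewise polynomial regression on own covariates and neighborhood means attains $r_{\rm stat}$ up to logarithms (Appendix B). Further layers and wider embeddings do not change $r_{\rm poly}$.

For a comparison with WGO, take $L=2$, the tanh activation, $\bar d\le d$ and $m\asymp c=n^\gamma$. Their Theorem 3 gives a squared error of order $n^{-(1-4\gamma)\beta/(\beta+6d)}$ up to logarithms. For $\gamma<1/(\beta+6d+4)$ this is polynomially smaller than $c^{-\beta}$. Under Assumption II 1, no polynomial-time training method delivers that bound uniformly over the smoothness class.

**Remark** [Arbitrary graphs]. The upper bounds use the link model only through Lemma 4. Suppose instead that the graph is any fixed graph with minimum degree at least $c\ge(\log n)^2$, and that the covariates are i.i.d. Take $T\phi=\mathbb E\phi(\mathbf x_1)$ in Appendix A, and let $\hat\Delta\phi$ be $\mathbf A\phi$ minus the sample mean of $\phi$. Lemma 4 then follows from Hoeffding's inequality. Both upper bounds therefore hold on such graphs, with no restriction on hubs or clustering. $\square$

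## 4 Semiparametric inference

### 4.1 Setup

Let $t_i\in\{0,1\}$ be a treatment and $y_i=y_i(t_i)$ the observed outcome. Given the design, let $p_{ti}$ be the probability that $t_i=t$, and let $\mu_{ti}$ be the mean of $y_i(t)$. A policy assigns $s_i\in\{0,1\}$ as a known function of the design. Its effect on the observed network and its population effect are
$$
\pi_n(s)=\frac1n\sum_i\mu_{s_i,i},\qquad\pi(s)=\mathbb E\,\pi_n(s).
$$
The doubly robust score of Robins, Rotnitzky and Zhao (1994) is
$$
\zeta_i=\mu_{s_i,i}+\frac{\mathbb I\{t_i=s_i\}}{p_{s_i,i}}\,(y_i-\mu_{s_i,i}).
$$
Let $\bar\zeta$ be its sample mean, and let $V_n=n^{-1}\sum_i\operatorname{Var}(\zeta_i\mid\text{design})$.

We use cross-fitting as in Chernozhukov et al. (2018). Build $\mathcal V$ from the whole design and assign the nodes to two folds by independent fair coins. On one fold, regress $\mathbb I\{t_i=t\}$ and $\mathbb I\{t_i=t\}y_i$ on $\mathcal V$, and predict on the other fold. Clip the first prediction to $[p_{\min},1]$ to get $\hat p_{ti}$. Clip the second to $[-1,1]$ and divide it by $\hat p_{ti}$ to get $\hat\mu_{ti}$. Then exchange the folds. With $\hat\zeta_i$ the resulting scores, put
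$$
\hat\pi(s)=\frac1n\sum_i\hat\zeta_i,\qquad\hat V_n=\frac1n\sum_i(\hat\zeta_i-\hat\mu_{s_i,i})^2 .
$$

### 4.2 Assumption III

1. The design satisfies Assumptions I 2 and I 3.
2. Given the design, the triples $(t_i,y_i(0),y_i(1))$ are independent over $i$. Moreover $t_i$ is independent of the potential outcomes, which lie in $[-1,1]$.
3. Each of $(p_{1i})_i$, $(\mu_{0i})_i$ and $(\mu_{1i})_i$ equals $\mathbf z(\mathbf f)$ for some $\mathbf f$ satisfying Assumption I 1.
4. $p_{\min}\le p_{1i}\le1-p_{\min}$ for a known constant $0<p_{\min}<1/2$.

Conditions 2 and 4 contain unconfoundedness and overlap. Condition 3 lets the three nuisance functions have different latent embeddings.

### 4.3 Asymptotic distribution and the degree threshold

The next result is proved in Appendix E.

**Theorem 3.** *Let Assumption III hold, with $\beta>d/2$ and $c=n^{\gamma+o(1)}$.*

*(a) We have $\mathbb E|\hat\pi(s)-\bar\zeta|\le r_{\rm poly}(\log n)^C$. Hence*
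$$
\mathbb E|\hat\pi(s)-\pi_n(s)|\le Cn^{-1/2}+c^{-\beta}(\log n)^C .
$$
*If $\gamma>1/(2\beta)$ and $V_n$ is bounded away from zero with probability tending to one, then*
$$
\hat\pi(s)=\bar\zeta+o_p(n^{-1/2}),\qquad\hat V_n^{-1/2}\sqrt n\,\big(\hat\pi(s)-\pi_n(s)\big)\overset d\to N(0,1).\tag{4.1}
$$

*(b) Let $L\ge2$, $\gamma>0$ and $s\equiv1$, and let Assumption II 1 hold. For every polynomial-time estimator $\tilde\pi$ and each fixed $\alpha>0$,*
$$
\sup\Pr\Big(|\tilde\pi-\pi_n(s)|>n^{-\min\{\beta\gamma,\,1/2\}-\alpha}\Big)>\frac1{10},
$$
*where the supremum is over the distributions satisfying Assumption III. The same holds with $\pi(s)$ in place of $\pi_n(s)$.*

*(c) If $\bar d\le d<\beta$, an estimator based on exhaustive search satisfies (4.1) for every $\gamma\in[0,1]$, under the same condition on $V_n$.*

By the first part of (4.1), any root-$n$ limit theory for $\bar\zeta-\pi(s)$ transfers to $\hat\pi(s)-\pi(s)$. The distributions used in part (b) have $y_i(0)=0$, so that bound applies to the average treatment effect as well.

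Part (b) covers every way of estimating the effect, including higher-order bias corrections and methods that never estimate the nuisance functions. When $\gamma<1/(2\beta)$, no polynomial-time procedure gives a uniformly valid 95% confidence interval of length $O(n^{-1/2})$.

## 5 Conclusion

In the message-passing model, the mean degree determines how much network heterogeneity can be learned in polynomial time. Linear regression on tree features reaches the limit, and under LWE no training method improves its exponent. Feasible root-$n$ inference begins at mean degree $n^{1/(2\beta)}$.

These are worst-case statements. They do not say that GNN training fails on a particular dataset, but they show that a guarantee for sparse networks needs assumptions beyond smoothness. Our logarithmic factors grow quickly with $L$ and $\beta$. We have not treated bounded degrees, asymptotic normality at $\gamma=1/(2\beta)$, or link formation driven by unobservables.

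# Appendix

## A Definitions and supporting lemmas

Put $\delta=\sqrt{(\log n)/c}$ and
$$
T\phi(\mathbf x)=\frac{\int w(\mathbf x,\mathbf x')\phi(\mathbf x')\,dP_x(\mathbf x')}{\int w(\mathbf x,\mathbf x')\,dP_x(\mathbf x')},\qquad\Delta\phi=\mathbf A\phi-T\phi .
$$
Assumption I 3 gives $\|T\phi\|_\infty\le\|\phi\|_\infty$ and $\|T\phi\|_\beta\le C\|\phi\|_\infty$. For a tree $U$, let $U^\circ$ be the same expression with $\Delta$ in place of $\hat\Delta$.

We use two standard facts for $0<\alpha\le\beta$. If $\|g\|_\alpha\le C$ and $\mathbf g'$ is a map between cubes whose components have $\|\cdot\|_\beta\le C$, then $\|g\circ\mathbf g'\|_\alpha\le C$. If $\|\phi\|_\alpha\le C$, its piecewise Taylor polynomial $P_j\phi\in\mathcal S_j$ satisfies $\|\phi-P_j\phi\|_\infty\le C2^{-j\alpha}$.

**Lemma 4.** *For each nonrandom bounded $\phi$, with probability at least $1-n^{-4}$,*
$$
\|\Delta\phi\|_\infty\le C\delta\|\phi\|_\infty,\qquad\|\hat\Delta\phi-\Delta\phi\|_\infty\le C\tau^\beta\sqrt{\log n}\,\|\phi\|_\infty .
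$$

*Proof.* Take $\|\phi\|_\infty=1$ and put $u_{ij}=\phi(\mathbf x_j)-T\phi(\mathbf x_i)$. Each use of Bernstein's inequality below has failure probability $n^{-10}$, and there are $O(n^2)$ uses.

Given $\mathbf x_i$, the pairs $(\mathbf x_j,d_{ij})$ over the other nodes of the village are independent. The variables $d_{ij}u_{ij}$ are bounded, with mean zero and variance at most $Cc/m$. Since $c\ge(\log n)^2$, we get $c/C\le N_i\le Cc$ and $|\sum_jd_{ij}u_{ij}|\le C\sqrt{c\log n}$ for all $i$. This proves the first bound.

For the second, write
$$
\hat\Delta\phi-\Delta\phi=(\mathbf I-\boldsymbol\Pi)T\phi-\boldsymbol\Pi\Delta\phi .
$$
For a cube $B$ of level $j_n$, let $\boldsymbol\psi_B$ be the vector of monomials in coordinates rescaled to $B$, set to zero outside $B$. The quantity $n\tau^d\asymp\tau^{-2\beta}$ is a positive power of $n$. By Bernstein's inequality, $B$ contains at most $Cn\tau^d$ covariate points, and $\sum_i\boldsymbol\psi_B(\mathbf x_i)\boldsymbol\psi_B(\mathbf x_i)^\top$ has smallest eigenvalue at least $n\tau^d/C$. Since $N_i\asymp c$,
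$$
\|\boldsymbol\Pi\mathbf v\|_\infty\le\frac C{cn\tau^d}\max_B\Big\|\sum_iN_i\boldsymbol\psi_B(\mathbf x_i)v_i\Big\|_\infty\le C\|\mathbf v\|_\infty .\tag{A.1}
$$
As $\boldsymbol\Pi$ fixes $\mathcal S_{j_n}$, it follows that $\|(\mathbf I-\boldsymbol\Pi)T\phi\|_\infty\le C\tau^\beta$.

For $\mathbf v=\Delta\phi$, the sum in (A.1) is $\sum_{i,j}d_{ij}\boldsymbol\psi_B(\mathbf x_i)u_{ij}$. Given the covariates, it lies within $C\sqrt{cn\tau^d\log n}$ of its conditional mean
$$
\frac cm\sum_{(i,j)}w(\mathbf x_i,\mathbf x_j)\boldsymbol\psi_B(\mathbf x_i)u_{ij},
$$
where the sum is over ordered pairs within villages. These summands are bounded, with mean zero and variance at most $C\tau^d$.

Each ordered pair shares a node with fewer than $4m$ others. Greedy coloring therefore splits the pairs into at most $4m$ classes of node-disjoint pairs. A class has at most $n$ summands, and they are independent, so its sum is at most $C\sqrt{n\tau^d\log n}$. Substituting in (A.1) gives
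$$
\|\boldsymbol\Pi\Delta\phi\|_\infty\le C\sqrt{\frac{\log n}{n\tau^d}}\le C\tau^\beta\sqrt{\log n}.\qquad\square
$$

Since $\|\mathbf A\mathbf v\|_\infty\le\|\mathbf v\|_\infty$, a tree of order $r$ and bounded size whose leaves obey Lemma 4 satisfies
$$
\|U^\circ(\phi_1,\dots,\phi_k)\|_\infty\le C\delta^r\prod_a\|\phi_a\|_\infty .\tag{A.2}
$$

Define the limit embeddings by
$$
\mathbf g^{(0)}(\mathbf x)=\mathbf x,\qquad\mathbf g^{(l)}=\mathbf f^{(l)}\big(\mathbf g^{(l-1)},T\mathbf g^{(l-1)}\big).
$$
Their components are nonrandom, take values in $[-1,1]$, and have $\|\cdot\|_\beta\le C$.

**Lemma 5** [Tree expansion]. *Suppose the bounds of Lemma 4 hold for every component of every $\mathbf g^{(l)}$. Let $\mathbf h\in\mathbb R^n$ be a coordinate of the layer-$l$ embeddings, and let $g$ be the corresponding component of $\mathbf g^{(l)}$. Then*
$$
\Big\|\mathbf h-g-\sum_UU^\circ(\phi_{U,1},\phi_{U,2},\dots)\Big\|_\infty\le C\delta^\beta .
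$$
*The sum has at most $C$ terms. Its trees and their arguments are nonrandom. Each tree has size at most $(3\beta)^l$ and some order $1\le r<\beta$, and its arguments satisfy $\|\phi_{U,a}\|_{\beta-r}\le C$.*

*Moreover, the input of node $i$ to layer $l$ is within $C\delta$ of $(\mathbf g^{(l-1)},T\mathbf g^{(l-1)})(\mathbf x_i)$.*

*Proof.* For $l=0$ the sum is empty. Assume the expansion at layer $l-1$. For each coordinate at that layer, in the sup norm,
$$
\mathbf h-g=\sum U^\circ+O(\delta^\beta),\qquad\mathbf A\mathbf h-Tg=\Delta g+\sum\mathbf AU^\circ+O(\delta^\beta).\tag{A.3}
$$
Collect these deviations at node $i$ in a vector $\boldsymbol\xi_i$. By (A.2), $\|\boldsymbol\xi_i\|_\infty\le C\delta$, which is the last claim.

Let $f$ be a component of $\mathbf f^{(l)}$. By Taylor's theorem, its output at node $i$ equals
$$
\sum_{|\mathbf k|<\beta}\phi_{\mathbf k}(\mathbf x_i)\,\boldsymbol\xi_i^{\mathbf k}+O(\delta^\beta),\qquad\phi_{\mathbf k}=\frac{\partial^{\mathbf k}f}{\mathbf k!}\big(\mathbf g^{(l-1)},T\mathbf g^{(l-1)}\big),
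$$
and $\|\phi_{\mathbf k}\|_{\beta-|\mathbf k|}\le C$. The term $\mathbf k=\mathbf 0$ is the component of $\mathbf g^{(l)}$.

Insert (A.3) in the other terms and multiply out. Up to $O(\delta^\beta)$, we obtain boundedly many trees $\phi_{\mathbf k}\odot U_1^\circ\odot\dots\odot U_{|\mathbf k|}^\circ$. Those of order $r\ge\beta$ are $O(\delta^\beta)$ by (A.2), and we discard them. For the others, $r$ is at least $|\mathbf k|$ and at least the order of each factor. All their arguments therefore have bounded $(\beta-r)$-norm. Their size is at most $\beta((3\beta)^{l-1}+2)\le(3\beta)^l$. $\square$

**Lemma 6** [Least squares on a random half]. *Let $y_i\in[-1,1]$ be independent with means $z_i$. Let $I$ contain each node independently with probability $1/2$, independently of $\mathbf y$.*

*(i) Let $\mathcal W\subset[-1,1]^n$ be a fixed finite set, and let $\tilde{\mathbf z}$ minimize $\sum_{i\in I}(y_i-v_i)^2$ over $\mathcal W$. Then*
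$$
\mathbb E\|\tilde{\mathbf z}-\mathbf z\|_n^2\le C\min_{\mathbf v\in\mathcal W}\|\mathbf v-\mathbf z\|_n^2+C\,\frac{1+\log|\mathcal W|}n .
$$

*(ii) Let $\mathcal V$ be a fixed subspace, and let $\tilde{\mathbf z}^I$ be the least squares fit on $I$, clipped to $[-1,1]$. Then*
$$
\mathbb E\,\frac1n\sum_{i\notin I}(\tilde z_i^I-z_i)^2\le C\min_{\mathbf v\in\mathcal V}\|\mathbf v-\mathbf z\|_n^2+C\,\frac{\dim\mathcal V}n .
$$

*Proof.* (i) The variables $\mathbb I\{i\in I\}[(y_i-v_i)^2-(y_i-z_i)^2]$ are independent, with means $(v_i-z_i)^2/2$ and absolute values at most $4|v_i-z_i|$. Apply Bernstein's inequality and a union bound. With probability $1-2e^{-u}$, for every $\mathbf v\in\mathcal W$, their average differs from $\|\mathbf v-\mathbf z\|_n^2/2$ by at most $\|\mathbf v-\mathbf z\|_n^2/4+C(u+\log|\mathcal W|)/n$. Compare $\tilde{\mathbf z}$ with the best $\mathbf v$ and integrate over $u$.

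(ii) Flipping the membership of $i$ preserves the law of $I$. Hence
$$
\mathbb E\sum_{i\notin I}(\tilde z^I_i-z_i)^2=\mathbb E\sum_{i\in I}\big(\tilde z_i^{I\setminus\{i\}}-z_i\big)^2 .
$$
Fix $I$ and let $\mathbf H$ be the orthogonal projection of $\mathbb R^I$ onto the restriction of $\mathcal V$. At most $2\dim\mathcal V$ nodes have $H_{ii}>1/2$, and each contributes at most 4. For any other node, the unclipped leave-one-out prediction is $\sum_{j\ne i}H_{ij}y_j/(1-H_{ii})$. Its bias is $((\mathbf H-\mathbf I)\mathbf z)_i/(1-H_{ii})$, and its variance is at most $4H_{ii}$. Summing over $i$ gives the result. $\square$

## B Proof of Theorem 1

Put
$$
\sigma=\max\Big\{n^{-\frac1{2\beta+d}},\ (nc^{d/2})^{-\frac1{2\beta+2d}}\Big\},\qquad K=\sigma^{-2d}\max\{\sigma,c^{-1/2}\}^d .
$$
Then $\sigma^{2\beta}=K/n\asymp r_{\rm stat}$.

### B.1 Step 1: the upper bound

Partition the input cube of each layer into cubes of side comparable to $\sigma$. Work on the event of Lemma 5. The inputs to layer $l$ then lie within $C\delta$ of the image of $[-1,1]^d$ under the Lipschitz map $(\mathbf g^{(l-1)},T\mathbf g^{(l-1)})$.

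Let $\bar\sigma=\max\{\sigma,\delta\}$. Call a cube *active* if it lies within $C_1\bar\sigma$ of that image, for a large constant $C_1$. The image is covered by $C\bar\sigma^{-d}$ balls of radius $\bar\sigma$, and the input dimension is at most $2d$. The number of active cubes is therefore at most
$$
C\bar\sigma^{-d}(\bar\sigma/\sigma)^{2d}\le K':=CK(\log n)^{d/2}.
$$

Consider all $L$-layer models with latent dimensions at most $d$ whose layers have the following form. On at most $K'$ cubes, each component is a polynomial of degree less than $\beta$ with coefficients in $\sigma^\beta\mathbb Z\cap[-C,C]$, clipped to $[-1,1]$. On the other cubes it is zero. The set $\mathcal W$ of their output vectors depends only on the design, and $\log|\mathcal W|\le CK'\log n$.

One such model uses the rounded Taylor polynomials of $\mathbf f$ on the active cubes. Its embeddings are within $C_2\sigma^\beta$ of the true ones, with $C_2$ independent of $C_1$. Indeed, if this holds at one layer and $C_1$ is large, its inputs to the next layer fall in active cubes. The next error is then at most $C\sigma^\beta$ plus a Lipschitz multiple of the previous error.

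Lemma 6(i), applied given the design, now yields risk at most $C\sigma^{2\beta}+CK'(\log n)/n$. The excluded event contributes $O(n^{-2})$.

When $L=1$ the inputs are observed and occupy at most $K'$ cubes. Ordinary polynomial regression within each occupied cube, followed by clipping, then gives the same bound.

### B.2 Step 2: the lower bound

Use the basic design, and let $\mathcal N(i)$ be the set of neighbors of $i$. The link probability is at most $1/2$. So with probability tending to one the graph satisfies
$$
c/2\le N_i\le2c,\qquad|\mathcal N(i)\setminus(\mathcal N(j)\cup\{j\})|\ge c/4\qquad\text{for all }i\ne j .
$$
Condition on this event. The covariates remain i.i.d. uniform and independent of the graph.

Let $\mathbf u_i=(\mathbf x_i,\sum_jA_{ij}\mathbf x_j)$. By Chebyshev's inequality, $\mathbf u_i$ lies with probability at least $1/2$ in the box
$$
[-1,1]^d\times\big[-\sqrt{2d/c},\sqrt{2d/c}\big]^d .
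$$
Take a grid of side $\sigma$, and let $B$ range over the at most $CK$ cubes that meet the box. By averaging over shifts, we can fix the grid so that in expectation at least $n/C$ of the $\mathbf u_i$ lie in the concentric subcubes of side $\sigma/2$.

Let $\psi_B$ be a rescaled smooth bump with values in $[0,1]$, supported inside $B$ and equal to one on that subcube. Take $y_i\in\{-1,1\}$ with means
$$
z_i=\epsilon\sum_B\upsilon_B\psi_B(\mathbf u_i),\qquad\epsilon=\epsilon_0\sigma^\beta,
$$
where the $\upsilon_B$ are independent uniform signs. For a small constant $\epsilon_0$ this is an admissible first layer. Any later layers pass on the node's own embedding, a map of norm $2\le\eta$.

Put $X_B=\epsilon^2\sum_i\psi_B(\mathbf u_i)^2$. Given the design, the laws under the two values of $\upsilon_B$ have Kullback–Leibler divergence at most $CX_B$. Every test between them therefore has average error at least $e^{-CX_B}/4$ (Tsybakov, 2009, Chapter 2). Apply this to the test that picks the sign closer to $\tilde{\mathbf z}$ on $B$. When that test errs, the squared loss on $B$ is at least $X_B$. The Bayes risk thus satisfies
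$$
n\,\mathbb E\|\tilde{\mathbf z}-\mathbf z\|_n^2\ge\frac14\sum_B\mathbb E\big[X_Be^{-CX_B}\big]\ge\frac14\sum_B\big(\mathbb EX_B-C\,\mathbb EX_B^2\big).
$$

The choice of grid gives $\sum_B\mathbb EX_B\ge n\epsilon^2/C$. For $i\ne j$, condition on the graph and on all covariates outside the two disjoint sets $\mathcal N(i)\setminus(\mathcal N(j)\cup\{j\})$ and $\mathcal N(j)\setminus(\mathcal N(i)\cup\{i\})$. A sum of $k$ independent uniform variables on $[-1,1]$ has density at most $C/\sqrt k$. The two neighborhood means are therefore conditionally independent, with densities at most $Cc^{d/2}$. Hence
$$
\Pr(\mathbf u_i,\mathbf u_j\in B)\le C\sigma^{2d}\min\{1,\sigma\sqrt c\}^{2d}=C/K^2 .
$$
It follows that $\sum_B\mathbb EX_B^2\le\epsilon^4(n+Cn^2/K)\le C\epsilon_0^2\,n\epsilon^2$. For small $\epsilon_0$, the Bayes risk is at least $\epsilon^2/C$. $\square$

## C Proof of Theorem 2(a)

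### C.1 Step 1: bound the approximation error

Apply Lemma 5 at layer $L$. Take one of its trees, of order $r$, with arguments $\phi_1,\dots,\phi_k$. Decompose each argument as $\phi=\sum_{j=0}^{j_n+1}\phi^{[j]}$, where
$$
\phi^{[0]}=P_0\phi,\qquad\phi^{[j]}=P_j\phi-P_{j-1}\phi\quad(1\le j\le j_n),\qquad\phi^{[j_n+1]}=\phi-P_{j_n}\phi .
$$
Then $\|\phi^{[j]}\|_\infty\le C2^{-j(\beta-r)}$, and $\phi^{[j]}\in\mathcal S_j$ for $j\le j_n$. Over all trees there are $O(\log n)$ such functions, and they are nonrandom. With probability at least $1-n^{-2}$, Lemma 4 holds for all of them and for the functions needed in Lemma 5. Work on this event.

By multilinearity, the tree is a sum of $(j_n+2)^k$ terms $U^\circ(\phi_1^{[j_1]},\dots,\phi_k^{[j_k]})$. If $j_1+\dots+j_k>j_n$, then (A.2) bounds the term by
$$
C\delta^r\tau^{\beta-r}\le C(\delta^\beta+\tau^\beta).
$$
If $j_1+\dots+j_k\le j_n$, replace $\Delta$ by $\hat\Delta$ one leaf at a time. All other factors are bounded, so the term changes by at most $C\tau^\beta\sqrt{\log n}$. After these replacements it belongs to $\mathcal V$.

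Finally, $g^{(L)}$ is within $C\tau^\beta$ of $\mathcal S_{j_n}$. Adding the terms gives a vector $\mathbf v\in\mathcal V$ with
$$
\|\mathbf z(\mathbf f)-\mathbf v\|_\infty\le(\tau^\beta+c^{-\beta/2})(\log n)^C .\tag{C.1}
$$

### C.2 Step 2: bound the estimation error

The space $\mathcal V$ is a function of the design, and clipping does not increase the error. Hence
$$
\mathbb E\big[\|\hat{\mathbf z}-\mathbf z\|_n^2\mid\text{design}\big]\le\min_{\mathbf v\in\mathcal V}\|\mathbf v-\mathbf z\|_n^2+\frac{\dim\mathcal V}n .\tag{C.2}
$$
Here $\dim\mathcal V/n\le\tau^{2\beta}(\log n)^C$, and the event excluded in Step 1 contributes at most $4n^{-2}$. Together with (C.1), this proves the risk bound.

For the bit complexity, truncate the inputs to $10\log_2n$ binary digits. This preserves cube memberships almost surely and changes each rescaled monomial by $O(n^{-9})$. The Gram matrices in Lemma 4 are well conditioned, and the vector in (C.1) is a sum of $(\log n)^C$ trees with bounded arguments. That vector therefore moves by $O(1/n)$. Since (C.2) holds for any subspace, the rate is unchanged. The remaining computation is exact linear algebra over the rationals. $\square$

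## D Proof of Theorem 2(b) and (c)

Use the basic design. Let $M=M_n$ satisfy $\log n\le M\le c^{1/10}$, and let $q\le2M^3$ be as in Assumption II. Set
$$
\omega=M^{3/2}\sqrt c,\qquad\kappa=M^{-\beta-3},\qquad\Omega=\omega/\kappa,\qquad\epsilon=c^{-\beta/2}M^{-\beta(\beta+5)} .
$$
Write $\mathrm e(u)=\exp(2\pi\sqrt{-1}\,u)$. We turn an estimator with squared error much smaller than $\epsilon^2$ into a test for LWE in dimension $M$.

### D.1 Step 1: a family of two-layer models

Only the first covariate is used, and we denote it by $x$. Divide $[-1,0]$ into $M$ equal intervals. On the $k$th, let $\psi_k$ be a rescaled copy of a fixed smooth function supported in its interior. We require $\psi_k=1$ on one subinterval of length $1/(4M)$, $\psi_k=-1$ on another, and $|\psi_k|\le1$ throughout.

Fix a smooth $\phi_0$ with $\|\phi_0\|_\beta\le1/2$ that vanishes on $[-1,0]$ and equals a constant $\bar\phi>0$ on $[1/2,1]$. Fix a smooth $\chi$ with values in $[0,1]$ that vanishes below $\bar\phi/2$ and has $\chi(\bar\phi)=1$.

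Call $\boldsymbol\lambda\in\mathbb Z^M$ *typical* if $0<\|\boldsymbol\lambda\|_1\le M^{5/2}$. The LWE secret is typical with probability $1-o(1)$. For typical $\boldsymbol\lambda$ and $|\rho|\le1$, define
$$
\phi_{\boldsymbol\lambda}=\phi_0+\kappa\sum_k\lambda_k\psi_k,\qquad G(u,u')=\epsilon\rho\,\chi(u)\cos(2\pi\Omega u') .
$$
Then
$$
\|\phi_{\boldsymbol\lambda}\|_\beta\le\tfrac12+CM^{-1/2},\qquad\|G\|_\beta\le C\epsilon\Omega^\beta=CM^{-\beta/2}.\tag{D.1}
$$
Take $\phi_{\boldsymbol\lambda}$ as the first layer and $G$ as the second, and let later layers pass on the node's own embedding. This model satisfies Assumption I 1 with latent dimension one. Its output is
$$
z_i=\epsilon\rho\,\chi_i\cos\big(2\pi\Omega(\mathbf A\phi_{\boldsymbol\lambda})_i\big),\qquad\chi_i=\chi(\phi_0(x_i)).\tag{D.2}
$$
Here $\chi(\phi_{\boldsymbol\lambda}(x_i))=\chi_i$, because $\phi_{\boldsymbol\lambda}=\phi_0$ on $(0,1]$ and $|\phi_{\boldsymbol\lambda}|<\bar\phi/2$ on $[-1,0]$.

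Call $i$ a *receiver* if $x_i>0$. All other nodes have $z_i=0$. For a receiver, put $\theta_{i0}=\Omega(\mathbf A\phi_0)_i$ and $\theta_{ik}=\omega(\mathbf A\psi_k)_i$ for $k\in[M]$. Then
$$
\Omega(\mathbf A\phi_{\boldsymbol\lambda})_i=\theta_{i0}+\sum_k\lambda_k\theta_{ik}.\tag{D.3}
$$

### D.2 Step 2: the phases have small Fourier coefficients

In each village and for each $k$, use a fixed rule to pair as many nodes as possible from the $+1$ subinterval of $\psi_k$ with nodes from its $-1$ subinterval. A pair is *split* for a receiver $i$ if $i$ links to exactly one of its members. The *orientation* of a split pair is the value of $\psi_k$ at that member. Let $R_{ik}$ be the number of pairs in interval $k$ that are split for $i$.

Let $\mathcal B$ record the whole design except the orientations. Thus $\mathcal B$ contains the covariates, the identity of the split pairs, and every other link indicator. Given $\mathcal B$, the orientations are independent uniform signs. This also holds for undirected networks, since no receiver belongs to a pair.

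For each receiver, $N_i$ and $\theta_{i0}$ are determined by $\mathcal B$. Moreover $\theta_{ik}$ is a $\mathcal B$-measurable constant plus $\omega/N_i$ times a sum of $R_{ik}$ orientations. The $\theta_{ik}$ are therefore independent over $(i,k)$ given $\mathcal B$.

Call $\mathcal B$ *good* if at least $0.24n$ nodes have $x_i\ge1/2$, and every receiver has $c/2\le N_i\le2c$ and $\min_kR_{ik}\ge c/(32M)$. Each subinterval has probability $1/(8M)$, and each pair is split with probability $2(c/m)(1-c/m)\ge c/m$. Since $m/M\ge c/M\ge(\log n)^9$, Chernoff bounds show that $\mathcal B$ is good with probability at least $1-n^{-2}$.

Let $\mathcal B$ be good and let $t$ be an integer with $1\le|t|<q$. Then
$$
\frac{\pi\omega}c\le\frac{2\pi|t|\omega}{N_i}\le\frac{8\pi M^{9/2}}{\sqrt c}\le\frac\pi2 .
$$
Using $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$, we obtain
$$
\big|\mathbb E[\mathrm e(t\theta_{ik})\mid\mathcal B]\big|=\cos\Big(\frac{2\pi t\omega}{N_i}\Big)^{R_{ik}}\le\exp\Big(-\frac{\pi^2\omega^2}{64cM}\Big)\le e^{-M^2/7}.\tag{D.4}
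$$

### D.3 Step 3: an ideal experiment

Let $Q=(q-1)/2$, and let
$$
F(u)=\sum_{|t|<Q}\Big(1-\frac{|t|}Q\Big)\mathrm e(tu)\in[0,Q]
$$
be the Fejér kernel. Draw the basic design. Then, independently for each receiver $i$ and each $k$, draw $a_{ik}\in\mathbb Z_q$ with
$$
\Pr(a_{ik}=a\mid\text{design})=q^{-1}F(a/q-\theta_{ik}).
$$
Orthogonality of the characters of $\mathbb Z_q$ shows that these probabilities sum to one. It also gives
$$
\mathbb E[\mathrm e(ta_{ik}/q)\mid\text{design}]=\Big(1-\frac{|t|}Q\Big)\mathrm e(t\theta_{ik}),\qquad|t|<Q.\tag{D.5}
$$

Draw $\boldsymbol\lambda$ independently, and generate $b_i$ from $\mathbf a_i$ according to $H_1$ or $H_0$. Set
$$
Y_i=\chi_i\cos\big(2\pi(b_i/q+\theta_{i0})\big)
$$
for receivers, and $Y_i=0$ for the other nodes. Given the design and $\boldsymbol\lambda$, the $Y_i$ are independent. Let $\bar Y_i$ be their conditional means.

Under $H_0$, $\bar Y_i=0$. Under $H_1$ with typical $\boldsymbol\lambda$, equations (D.3) and (D.5) and the symmetry of $e_i$ give exactly
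$$
\bar Y_i=\rho\,\chi_i\cos\big(2\pi\Omega(\mathbf A\phi_{\boldsymbol\lambda})_i\big),\qquad\rho=\mathbb E\cos\frac{2\pi e_1}q\ \prod_k\Big(1-\frac{|\lambda_k|}Q\Big)=1-O(M^{-1/2}).\tag{D.6}
$$
The number $\rho$ does not depend on the design. So $\epsilon\bar{\mathbf Y}$ is the output (D.2) of an admissible model.

Under $H_1$, condition on a typical $\boldsymbol\lambda$ and a good $\mathcal B$. The $\bar Y_i$ are then independent, since each depends only on the orientations of node $i$. Apply (D.4) with $t=\lambda_k$ and $t=2\lambda_k$, for some $k$ with $\lambda_k\ne0$. It shows that $\bar Y_i$ has mean $O(e^{-M^2/7})$ and second moment $\rho^2\chi_i^2/2+O(e^{-M^2/7})$. At least $0.24n$ nodes have $\chi_i=1$. Hence, uniformly over typical $\boldsymbol\lambda$,
$$
\frac1n\sum_i\bar Y_i=O_p(n^{-1/2}),\qquad\mathbb E\Big[\frac1n\sum_i\bar Y_i\Bigm|\boldsymbol\lambda\Big]=O(n^{-2}),\qquad\Pr\Big(\|\bar{\mathbf Y}\|_n^2\ge\frac19\Bigm|\boldsymbol\lambda\Big)\to1.\tag{D.7}
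$$

### D.4 Step 4: simulate the experiment from LWE samples

For good $\mathcal B$, the $a_{ik}$ of the ideal experiment are conditionally independent. By (D.4),
$$
\big|q\Pr(a_{ik}=a\mid\mathcal B)-1\big|\le qe^{-M^2/7}\qquad\text{for all }a\in\mathbb Z_q.\tag{D.8}
$$
Their joint conditional law is thus within $nMqe^{-M^2/7}=o(1)$ of uniform in total variation.

Now suppose we are given $n$ LWE samples. Draw $\mathcal B$, and stop if it is not good. Give sample $(\mathbf a_i,b_i)$ to receiver $i$. For each $(i,k)$, propose uniform orientations of the $R_{ik}$ split pairs, and accept them with probability $F(a_{ik}/q-\theta_{ik})/Q$.

By Bayes' rule, the accepted orientations have their ideal conditional law given $\mathcal B$ and the $a_{ik}$. By (D.8), each proposal is accepted with probability at least $1/q$. Allowing $qM^2$ proposals for each $(i,k)$ makes the total failure probability at most $nMe^{-M^2}=o(1)$.

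In both experiments, given $\mathcal B$ and the $a_{ik}$, the pair $(\boldsymbol\lambda,\mathbf b)$ has the same law and is independent of the orientations. Under either hypothesis, the simulated law of $(\boldsymbol\lambda,\text{design},\mathbf Y)$ is therefore within $o(1)$ of the ideal law.

The simulation never uses $\boldsymbol\lambda$ and takes time $n^{O(1)}$. The fixed functions of Step 1 may be taken to be splines of sufficiently high order. Generating enough digits of the covariates, and evaluating each probability to accuracy $n^{-10}$, changes the law of the estimator's input by $o(1)$. It thus suffices to analyze tests in the ideal experiment.

### D.5 Step 5: an estimator gives a test

Suppose that a polynomial-time estimator satisfies
$$
\Pr\big(\|\tilde{\mathbf z}-\mathbf z\|_n^2>\epsilon^2/20\big)\le1/10\tag{D.9}
$$
for every admissible model on the basic design. Draw independent $y_i\in\{-1,1\}$ with means $\epsilon Y_i$, and run the estimator on the design and $\mathbf y$. Under $H_1$, given a typical $\boldsymbol\lambda$, these data satisfy Assumption I with $\mathbf z=\epsilon\bar{\mathbf Y}$.

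Let $u_i$ be $\tilde z_i/\epsilon$ clipped to $[-1,1]$. Report $H_1$ when
$$
S=\frac1n\sum_iu_iY_i>\frac1{50}.
$$

Condition on the design, $\boldsymbol\lambda$, $\mathbf y$ and the estimator's randomization. The $u_i$ are then fixed. The $Y_i$ remain independent, and by Bayes' rule their means are
$$
\frac{\bar Y_i+\epsilon y_i\,\mathbb E[Y_i^2\mid\text{design},\boldsymbol\lambda]}{1+\epsilon y_i\bar Y_i}=\bar Y_i+O(\epsilon).
$$
Hence $S=n^{-1}\sum_iu_i\bar Y_i+o_p(1)$ under both hypotheses.

Under $H_0$ this gives $S=o_p(1)$. Under $H_1$, (D.7) and (D.9) show that with probability at least $0.9-o(1)$,
$$
\frac1n\sum_iu_i\bar Y_i\ge\frac12\big(\|\bar{\mathbf Y}\|_n^2-\|\mathbf u-\bar{\mathbf Y}\|_n^2\big)\ge\frac12\Big(\frac19-\frac1{20}\Big)>0.03 .
$$
The test is a circuit of size $n^{O(1)}$ with advantage at least $0.9-o(1)$.

For part (b), take $M=\lceil n^a\rceil$ with a fixed $0<a<\gamma/10$. The circuit has size $M^{O(1)}$, so Assumption II 1 rules out (D.9) for all large $n$. Thus $R\ge\epsilon^2/200$, which exceeds $c^{-\beta}n^{-\alpha/2}$ when $a$ is small.

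For part (c), take $M=\lceil(\log n)^{2/\nu}\rceil$, which is allowed once $c\ge M^{10}$. The circuit has size at most $\exp(M^\nu)$. Hence $R\ge\epsilon^2/200\ge c^{-\beta}(\log n)^{-C}$.

In both cases Theorem 1 supplies the remaining term $n^{-2\beta/(2\beta+d)}$. $\square$

## E Proof of Theorem 3

### E.1 Proof of parts (a) and (c)

The regressands have means $p_{ti}$ and $p_{ti}\mu_{ti}$. The product is the output of an $L$-layer model that runs two models side by side and multiplies their outputs in the last layer. This doubles the latent dimensions and enlarges the Hölder bound by a constant. The space $\mathcal V$ depends on neither, and the proof of (C.1) does not use the range of the last layer. So (C.1) applies to all the regression functions.

Put $r=r_{\rm poly}(\log n)^C$ and $E_i=|\hat p_{s_i,i}-p_{s_i,i}|+|\hat\mu_{s_i,i}-\mu_{s_i,i}|$. Lemma 6(ii) and the clipping give
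$$
\mathbb E\,\frac1n\sum_iE_i^2\le Cr .\tag{E.1}
$$

Condition on the design, the folds and the data of one fold. On the other fold, the differences $\hat\zeta_i-\zeta_i$ are independent and bounded by $CE_i$. With $t=s_i$, their conditional means are
$$
(\hat\mu_{ti}-\mu_{ti})(1-p_{ti}/\hat p_{ti})=O(E_i^2).
$$
Summing over both folds and using (E.1) gives
$$
\mathbb E|\hat\pi(s)-\bar\zeta|\le C\big(r+\sqrt{r/n}\big)\le Cr .
$$

Given the design, $\bar\zeta-\pi_n(s)$ is an average of independent, bounded, centered variables, with variance $V_n/n$. Since $\beta>d/2$, the first term of $r$ is $o(n^{-1/2})$. The error bound follows.

If $\gamma>1/(2\beta)$, then $r=o(n^{-1/2})$. The conditional law of large numbers and (E.1) give $\hat V_n-V_n=o_p(1)$. The Berry–Esseen theorem, applied given the design, yields (4.1).

For part (c), replace each regression by least squares over a finite set. Let the set consist of the vectors $\mathbf v$, $\mathbf 1-\mathbf v$, $\mathbf v\odot\mathbf v'$ and $(\mathbf 1-\mathbf v)\odot\mathbf v'$, clipped to $[-1,1]$, with $\mathbf v,\mathbf v'$ in the set $\mathcal W$ of Appendix B. Lemma 6(i) gives (E.1) with $r=r_{\rm stat}(\log n)^C$. This is $o(n^{-1/2})$ when $\beta>d$, so the same argument applies. $\square$

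### E.2 Proof of part (b)

Suppose first that $\beta\gamma\ge1/2$. Take $p_{1i}=1/2$, $y_i(0)=0$, and $y_i(1)\in\{-1,1\}$ with constant mean $\pm n^{-1/2}/20$. The two data distributions are within $1/10$ in total variation, by Pinsker's inequality. Their policy effects differ by $n^{-1/2}/10$. This proves the claim for every estimator.

Now let $\beta\gamma<1/2$. Use Appendix D with $M=\lceil n^a\rceil$. Take $a$ small enough that $\epsilon^2\ge n^{-1/2}$ and $\epsilon^2/40\ge n^{-\beta\gamma-\alpha}$. Independently over $i$, draw
$$
(t_i,y_i)=(1,1),\ (1,0),\ (0,0)\quad\text{with probabilities}\quad\frac14,\ \ \frac{1+2\epsilon Y_i}4,\ \ \frac{1-\epsilon Y_i}2 .
$$
Write $v_i=\epsilon\bar Y_i$. Given the design and $\boldsymbol\lambda$, this is the observed-data law of an unconfounded model with
$$
y_i(0)=0,\qquad p_{1i}=\frac{1+v_i}2,\qquad\mu_{1i}=\frac1{2(1+v_i)} .
$$
Under $H_1$ with typical $\boldsymbol\lambda$, the second layers are $(1+G)/2$ and $1/(2+2G)$. Their norms are $1/2+o(1)$ by (D.1), so Assumption III holds. Under $H_0$ it holds with constant functions, and $\pi_n(s)=\pi(s)=1/2$.

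Under $H_1$,
$$
\pi_n(s)-\frac12=-\frac1{2n}\sum_iv_i+\frac1n\sum_i\frac{v_i^2}{2(1+v_i)} .
$$
By (D.7), the first term is $O_p(\epsilon n^{-1/2})=o_p(\epsilon^2)$ and has mean $o(\epsilon^2)$. The second is nonnegative, and it exceeds $\epsilon^2/19$ with probability tending to one. Therefore $\pi_n(s)>1/2+\epsilon^2/20$ with probability tending to one. For the same reasons, $\pi(s)>1/2+\epsilon^2/20$ for every typical $\boldsymbol\lambda$.

Suppose the bound in part (b) failed for either estimand, for infinitely many $n$. Report $H_1$ when $\tilde\pi>1/2+\epsilon^2/40$. By Step 4 of Appendix D, this test is a circuit of size $M^{O(1)}$ with advantage at least $0.8-o(1)$ along those $n$. This contradicts Assumption II 1. $\square$

## References

Applebaum, B., D. Cash, C. Peikert and A. Sahai (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*.

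Brennan, M., G. Bresler and W. Huleihel (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Bruna, J., O. Regev, M. J. Song and Y. Tang (2021). Continuous LWE. *STOC*.

Chen, J., C. Donnat, O. Klopp and J. Schmidt-Hieber (2026). Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Farrell, M. H., T. Liang and S. Misra (2021). Deep neural networks for estimation and inference. *Econometrica* 89, 181–213.

Fu, L., R. Wang and Z. Zhang (2026). Graph neural networks for generalized Mundlak estimator under network confounding. arXiv:2605.29238.

Keriven, N., A. Bietti and S. Vaiter (2020). Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*.

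Kiani, B. T., T. Le, H. Lawrence, S. Jegelka and M. Weber (2024). On the hardness of learning under symmetries. arXiv:2401.01869.

Leung, M. P. and P. Loupos (2024). Graph neural networks for causal inference under network confounding. arXiv:2211.07823.

Luo, Y. and C. Gao (2024). Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728.

Maskey, S., R. Levie, Y. Lee and G. Kutyniok (2022). Generalization analysis of message passing neural networks on large random graphs. *NeurIPS*.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM* 56(6).

Robins, J. M., A. Rotnitzky and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady* 4, 240–243.

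Song, M. J., I. Zadik and J. Bruna (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, Y., C. Gu and T. Otsu (2024). Graph neural networks: Theory for estimation with application on network heterogeneity. arXiv:2401.16275.
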